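# A Sharp Threshold for Local Norm Stabilization in the Minimum-Norm-Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The update-and-stabilize framework of Fujishige, Kitahara, and Végh leaves open the choice of a *centroid mapping*, a rule for selecting among least squares solutions of equal objective value. We ask whether this choice can change the order of the running time on typical instances, and show that it does. Let $A$ be an $m\times n$ Gaussian matrix with $n/m$ tending to a constant, and stabilize the all-ones vector. If this constant exceeds 2, then with high probability the local norm mapping reaches an exact solution of $Ax=b$, $x\ge 0$ in $\Theta(\sqrt{\log n})$ minor cycles, and no update step is needed. On the same instances, the oblivious and the Euclidean mappings take $\Theta(n)$ minor cycles. If the constant is strictly between 1 and 2, all three mappings take $\Theta(n)$ minor cycles.

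## 1 Introduction

This paper concerns the minimum-norm-point problem in its nonnegative least squares form,

$$\text{minimize }\tfrac12\|Ax-b\|^2\quad\text{subject to }x\ge \mathbf 0,\tag{P}$$

where $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Solving (P) decides whether the linear program $Ax=b$, $x\ge\mathbf 0$ is feasible.

Fujishige, Kitahara, and Végh [10] solve (P) by alternating first order updates with *stabilization*. Stabilization is a sequence of *minor cycles*. Each minor cycle selects a least squares solution $\Psi(x)$ on the support of the current point $x$, and moves towards it as far as nonnegativity allows. In the methods of Lawson and Hanson [14] and of Wolfe [21], this solution is unique. In [10] there may be a whole affine space of them, and the *centroid mapping* $\Psi$ breaks the tie.

The bounds in [10] are the same for every mapping that they cover. The experiments there, however, depend strongly on the mapping. For random instances with $m=500$ and $n=2000$, the *oblivious* mapping used 1029.6 minor cycles on average, and the *local norm* mapping used 2.0. For infeasible instances with $m=1000$ and $n=1020$, the counts were 572.4 and 571.6. This raises a question: *how much can be gained by choosing among equally good centroids, and where does the gain disappear?*

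We answer it for Gaussian matrices of proportional dimensions, with stabilization started at $x=\mathbf 1$. With high probability, the number of minor cycles is as follows (Theorems 4.1 and 5.1).

| | local norm | oblivious or Euclidean |
|---|---|---|
| $\varepsilon n\le m\le(\frac12-\varepsilon)n$ | $\Theta(\sqrt{\log n})$, ending at an exact optimum | $\Theta(n)$ |
| $(\frac12+\varepsilon)n\le m\le(1-\varepsilon)n$ | $\Theta(n)$ | $\Theta(n)$ |

The gain therefore persists all the way to $n=2m$, which is Wendel's feasibility threshold [20]. The Euclidean mapping selects the centroid nearest to $x$. Both it and the local norm mapping are cycle-free in the sense of [10], so that property does not explain the gain. Our model differs from the experiments in two respects: the entries are Gaussian instead of uniform, and we stabilize the initial point before making any update.

**Overview of the analysis.** Under the local norm mapping, $Ax$ travels along the segment from $A\mathbf 1$ to $b$. The length of a step is the reciprocal of the fastest relative rate at which a coordinate decreases. If the rates were independent Gaussians, the steps would have length about $1/\sqrt{\log n}$. The difficulty is that every iteration reuses $A$, and that every step length is set by an extreme coordinate.

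We first show deterministically that the linear systems stay well conditioned as long as the steps are short. Next, we compare the algorithm with runs from which a few columns are removed. This describes each coordinate by a scalar recursion with Gaussian input. We then use rare inputs to this recursion to show that some coordinate always blocks the step early. This gives the lower bound on the number of cycles, and it also supplies the short steps that the first part needs. Finally, a very short step eliminates a coordinate with an exceptionally large input, and there are few such coordinates. This gives the upper bound.

### 1.1 Further related work

In the worst case, Wolfe's method and the Lawson–Hanson algorithm are exponential; see De Loera, Haddock, and Rademacher [7] and Disser and Mosis [9]. On our feasible instances, Lawson–Hanson needs at least $m$ major cycles, since it adds one column at a time.

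As noted in [10], the local norm comes from Dikin's affine scaling method [8]. That method converges when it moves at most two thirds of the way to the boundary [18], and can fail with longer steps [15]. A minor cycle moves the whole way. Our identity (5) is a discrete form of the classical description of continuous affine scaling trajectories; see Adler and Monteiro [1].

For interior point methods on other random models, Ye [22] proved an $O(\sqrt n\log n)$ bound with high probability, and Anstreicher, Ji, Potra, and Ye [2] proved an $O(n\log n)$ bound in expectation. The idea that randomness helps through the $\ell_\infty$ norm of a projected vector appears in Mizuno, Todd, and Ye [17]. Their "anticipated" bounds are heuristic, because they treat the subspace as freshly random in each iteration.

Removing a column and computing the linear response of the rest is the cavity method [16]. Rigorous mean-field and leave-one-out analyses of first order iterations include [3, 4, 6, 12]. Some higher order updates are treated in [5], and reweighted least squares with fresh data in each iteration is treated in [13]. We borrow this approach, but prove the estimates that we need directly. They must cover an unbounded number of exact solves on the same matrix, adaptive step lengths, and events of polynomially small probability.

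## 2 Preliminaries

**Notation.** Let $N=\{1,\dots,n\}$. We write $a_i$ for the columns of $A$, and $A_I$ for the submatrix with columns in $I$. For $f\in\mathbb R^N$, we abbreviate $A_If=\sum_{i\in I}f(i)a_i$. Products and powers of vectors are taken entrywise, and $u^+,u^-\ge\mathbf 0$ are the positive and negative parts of $u$.

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We put $|u|_p=n^{-1/p}\|u\|_p$. For a matrix, $|\cdot|_p$ is applied to the vector of singular values. These matrix norms satisfy Hölder's inequality.

Throughout, $\varepsilon>0$ is fixed, $n$ is large, and $L=\sqrt{\log n}$. Unless indicated otherwise, the positive constants $c,C$ and all implied constants depend only on $\varepsilon$. The notation $\tilde O$ also hides a fixed power of $\log n$. *With high probability* means with probability $1-o(1)$.

### 2.1 Centroid mappings

For $x\ge\mathbf 0$ with support $J(x)$, the *centroid set* consists of the minimizers of $\|Aw-b\|$ among vectors $w$ supported on $J(x)$. We consider three choices of $\Psi(x)$ in this set:

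- the *oblivious* mapping minimizes $\|w\|$;
- the *Euclidean* mapping minimizes $\|w-x\|$;
- the *local norm* mapping minimizes $\sum_{i\in J(x)}(w(i)-x(i))^2/x(i)^2$.

The following procedure is the inner loop of [10, Algorithm 1], applied to $\mathbf 1$.

> **Stabilize.** Set $x=\mathbf 1$. While $\Psi(x)\ne x$, replace $x$ by $x+\alpha(\Psi(x)-x)$, where $\alpha\in[0,1]$ is as large as possible subject to nonnegativity.

Each pass is a minor cycle. Every cycle but the last shrinks $J(x)$, so there are at most $n+1$ of them.

### 2.2 Gaussian instances

In a *Gaussian instance*, $A$ has independent $\mathcal N(0,1/n)$ entries, and $b$ is a fixed vector with $0<\|b\|\le\sqrt n$. By conditioning, this covers an independent $b$ distributed like a column. We let $r=b-A\mathbf 1$.

We use Gaussian concentration, Hoeffding's inequality, and the following facts; see [19]. Let $Z$ be a $p\times q$ standard Gaussian matrix.

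- If $p\ge q$, the singular values of $Z$ lie within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$.
- (Gordon [11].) For a closed set $\mathcal K$ of unit vectors in $\mathbb R^p$ and a standard Gaussian vector $g$,
$$\mathbb E\min_{\|y\|=1}\max_{z\in\mathcal K}\langle z,Zy\rangle\ge\mathbb E\max_{z\in\mathcal K}\langle z,g\rangle-\sqrt q.$$
- (Gaussian tails and the Hanson–Wright inequality.) For a fixed matrix $Q$ of suitable shape with at most $n$ rows, each of the following fails with probability at most $e^{-cL^4}$:

$$\|Qa_j\|_\infty\le\frac{L^2\|Q\|}{\sqrt n},\qquad \Big|\langle a_i,Qa_j\rangle-\mathbb 1_{i=j}\frac{\operatorname{tr}Q}n\Big|\le\frac{L^2\|Q\|}{\sqrt n}.\tag1$$

Until the end of Section 4, we assume $\varepsilon n\le m\le(\frac12-\varepsilon)n$.

**Lemma 2.1.** *There is a constant $\beta\in(0,\varepsilon/4]$ such that the following hold with high probability.*

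- **(G1)** *We have $\|A\|\le3$ and $\|r\|\ge\beta\sqrt n$. Moreover, $\|Az\|\ge\beta\|z\|$ whenever $z$ has at most $\beta n$ nonzero entries.*
- **(G2)** *For every $y\in\mathbb R^m$, at least $\beta n$ indices satisfy $\langle a_i,y\rangle\ge\beta\|y\|/\sqrt n$.*

*Proof.* The claims about $A$ in (G1) follow from the singular value bound and a union bound over supports. The claim about $r$ holds because $A\mathbf 1$ is a standard Gaussian vector in $\mathbb R^m$.

For (G2), fix $J$ with $|J|\ge(1-\varepsilon)n$. Gordon's inequality for the nonnegative unit vectors gives
$$\mathbb E\min_{\|y\|=1}\|(A_J^\top y)^+\|\ge\sqrt{(1-\varepsilon)/2}-\sqrt{1/2-\varepsilon}-o(1)\ge\varepsilon/3.$$
By concentration, the minimum exceeds $\varepsilon/4$ except with probability $e^{-cn}$. For small $\beta$, this holds simultaneously for all $J$ with $|J|\ge(1-\beta)n$. If (G2) failed for a unit vector $y$, the indices with $\langle a_i,y\rangle<\beta/\sqrt n$ would form such a set $J$, and $\|(A_J^\top y)^+\|\le\beta$. ∎

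Property (G2) implies

$$\|A_J^\top y\|^2\ge\tfrac12\beta^3\|y\|^2\quad\text{whenever }|J|\ge(1-\beta/2)n.\tag2$$

**Lemma 2.2.** *Let $s_0=A^\top(AA^\top)^{-1}r$. With high probability,*
$$|s_0|_4\le C,\qquad|(\mathbf 1+s_0)^-|_2\ge c,\qquad\operatorname{dist}(As_0^2,\operatorname{span}r)\ge c\sqrt n.$$

*Proof.* Under (G1) and (G2), $|s_0|_2\le C$, and $s_0$ has $\beta n$ entries above $c$ and $\beta n$ entries below $-c$. Hence $s_0=\alpha\mathbf 1+\gamma\sqrt n\,u_0$, where $u_0\perp\mathbf 1$ is a unit vector, $|\alpha|\le C$, and $c\le\gamma\le C$.

Let $O$ be an independent, uniformly random orthogonal matrix fixing $\mathbf 1$. The matrix $AO$ has the same law as $A$ and the same $r$. For this matrix, $s_0$ becomes $s=\alpha\mathbf 1+\gamma\sqrt n\,u$, where $u=O^\top u_0$ is a uniform unit vector in $\mathbf 1^\perp$. Represent $u$ as a centred and normalized Gaussian vector. The law of large numbers then gives the first two claims. It also shows that the component $z$ of $s^2$ orthogonal to $\mathbf 1$ and $u$ has $\|z\|^2=(2+o(1))\gamma^4n$.

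Given $A$ and $u$, the vector $Oz$ has uniform direction in $\{\mathbf 1,u_0\}^\perp$, while $AO(s^2-z)\in\operatorname{span}(A\mathbf 1,r)$. Restrict $A$ to $\{\mathbf 1,u_0\}^\perp$ and project its image orthogonally to $A\mathbf 1$ and $r$. By (2), this map has at least $m-4$ singular values above $c$. With high probability, it therefore sends $Oz$ to a vector of norm at least $c\sqrt n$. ∎

Until the end of Section 4, we work on the event where the conclusions of both lemmas hold.

## 3 The Local Norm Iteration

Let $I\subseteq N$ with $|I|\le\beta n/8$, and let $h_0,h_1,\dots\ge0$ have sum at most 1. The *run* defined by $(I,h)$ starts at the indicator vector $x_0$ of $N\setminus I$, and continues by

$$\begin{gathered}H_k=AX_k^2A^\top,\qquad y_k=H_k^{-1}(b-Ax_0),\\ s_k=A^\top y_k,\qquad v_k=x_ks_k,\qquad d_k=x_kv_k,\qquad x_{k+1}=x_k+h_kd_k.\end{gathered}\tag3$$

Here $X_k=\operatorname{diag}(x_k)$, and a pseudoinverse is understood if $H_k$ is singular. A run need not stay nonnegative. We also put $V_k=\operatorname{diag}(v_k)$ and
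$$t_k=\sum_{l<k}h_l,\quad Y_k=\sum_{l<k}h_ly_l,\quad B_k=X_k^2A^\top H_k^{-1},\quad\Pi_k=\mathrm{Id}-B_kA,\quad\rho_k=\tfrac1n\operatorname{tr}H_k^{-1}.$$

Suppose that $I=\emptyset$, that $x_k\ge\mathbf 0$, and that $H_0,\dots,H_k$ are invertible. Then $b-Ax_k=(1-t_k)r$, and the local norm centroid is $\Psi(x_k)=x_k+(1-t_k)d_k$. Thus Stabilize is the run with

$$h_k=\min\{1-t_k,\ 1/\|v_k^-\|_\infty\}.\tag4$$

We call this the *true run*. It stops at a solution of $Ax=b$, $x\ge\mathbf 0$ when $t_k=1$.

We will often use the following scalar identity. Suppose that $x_0=1$, $v_l=x_ls_l$, and $x_{l+1}=x_l(1+h_lv_l)>0$ for $l<k$. Summing the differences $1/x_{l+1}-1/x_l$ gives

$$\frac1{x_k}=1-\sum_{l<k}h_ls_l+e_k,\qquad e_k:=\sum_{l<k}\frac{(h_lv_l)^2}{x_{l+1}}\ge0.\tag5$$

If $|h_lv_l|\le\eta\le\frac12$ for all $l<k$, then positivity is automatic, and $e_k\le2\eta\sum_{l<k}h_l|s_l|$.

### 3.1 Short steps preserve conditioning

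**Lemma 3.1.** *There are constants $\bar h>0$ and $\Lambda\ge1$ such that every run with $h_l\le\bar h$ for $l<k$ has $H_k$ invertible and*
$$\|H_k^{-1}\|,\ \|B_k\|,\ \|\Pi_k\|,\ \rho_k,\ 1/\rho_k\le\Lambda,\qquad\|y_k\|,\ \|s_k\|,\ \|v_k\|,\ \|d_k\|\le\Lambda\sqrt n.$$

*Proof.* We first show $\|H_k^{-1}\|\le\Lambda_0:=400\beta^{-6}$ by induction. Since $\|b-Ax_0\|\le4\sqrt n$, we have $\|v_l\|^2=\langle y_l,H_ly_l\rangle\le16\Lambda_0n$ for $l<k$. Let $K^2=128\Lambda_0/\beta$. Call $i\notin I$ *good* if $\sum_{l<k}h_lv_l(i)^2\le K^2$. At most $\beta n/4$ indices of $N$ are not good.

Choose $\bar h=K^{-2}e^{-2K}/4$. For good $i$, we have $|h_lv_l(i)|\le\frac12$ and $\sum_l h_l|v_l(i)|\le K$. Hence $e^{-2K}\le x_l(i)\le e^K$ for $l\le k$, and the error term in (5) is at most 1. This gives
$$0<1/x_k(i)\le2-\langle a_i,Y_k\rangle.$$
By (G2), some good index has $\langle a_i,Y_k\rangle\ge\beta\|Y_k\|/\sqrt n$. Therefore $\|Y_k\|\le2\sqrt n/\beta$, and $|\langle a_i,Y_k\rangle|\le12\beta^{-3/2}$ for all but $\beta n/4$ indices. It follows that $x_k(i)\ge\beta^{3/2}/14$ for all but $\beta n/2$ indices. Now (2) completes the induction.

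Let $q$ be a unit vector and $z=B_kq$. Since $\|X_kA^\top H_k^{-1}q\|^2\le\Lambda_0$, the good part of $z$ has norm at most $e^K\sqrt{\Lambda_0}$. The remaining part is bounded by (G1), because $Az=q$. This bounds $B_k$ and $\Pi_k$.

Finally, $H_k$ differs from a matrix of norm at most $9e^{2K}$ by a matrix of rank at most $\beta n/4$. So it has at least $\varepsilon n/2$ eigenvalues that are at most $9e^{2K}$, and $\rho_k\ge c$. The other bounds follow directly. ∎

### 3.2 The response kernel

For $j<l$, define
$$P_j=\mathrm{Id}+2h_j\Pi_jV_j,\qquad M_{lj}=P_{l-1}\cdots P_{j+1},\qquad Q_{lj}=2H_l^{-1}AV_lM_{lj}B_j.$$
An empty product is the identity. Let
$$R_{lj}=\tfrac1n\operatorname{tr}Q_{lj},\qquad R_l=\tfrac2n\operatorname{tr}(H_l^{-1}AV_lB_l).$$
We will see that $R_{lj}$ measures how the movement of a coordinate at step $j$ acts back on it at step $l$. Under Lemma 3.1, $|R_l|\le6\Lambda^3$. We have no constant bound on $\|M_{lj}\|$, but bounds on its normalized singular value norms are enough.

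**Lemma 3.2.** *Let $K\ge1$ and $h^*\le\bar h$. Suppose that $h_l\le h^*$ and $\frac1n\sum_i e^{8\Lambda|v_l(i)|}\le K$ for all $l<k$. Then*
$$R_{lj}=R_l+O_K(h^*)\quad(j<l\le k),\qquad\rho_{l+1}-\rho_l=-h_lR_l+O_K(h_l^2)\quad(l<k).$$

*Proof.* The $i$th singular value of $P_j$ is at most $1+2h_j\Lambda\sigma_i$, where $\sigma_i$ is the $i$th singular value of $V_j$. For $h_j>0$, this gives $|P_j|_{4/h_j}\le K^{h_j/4}$. Since $\sum_jh_j\le1$, Hölder's inequality yields $|M_{lj}|_4\le K^{1/4}$.

Let $U_j=2h_jV_j+h_j^2V_j^2$. Then $X_{j+1}^2-X_j^2=U_jX_j^2$, and $|U_j|_p=O_K(h_j)$ for each fixed $p$. Using $\Pi_{j+1}X_{j+1}^2A^\top=0$, we obtain
$$B_{j+1}-B_j=\Pi_{j+1}U_jB_j,\qquad H_{j+1}^{-1}-H_j^{-1}=-H_{j+1}^{-1}AU_jB_j.$$
Substituting the second identity into itself and taking traces proves the claim about $\rho$. The first identity gives
$$P_jB_j-B_{j+1}=2h_j(B_{j+1}-B_j)AV_jB_j-h_j^2\Pi_{j+1}V_j^2B_j,$$
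so $|P_jB_j-B_{j+1}|_4=O_K(h_j^2)$. By telescoping,
$$M_{lj}B_j-B_l=M_{lj}(B_j-B_{j+1})+\sum_{j<p<l}M_{lp}(P_pB_p-B_{p+1}).$$
Hence $|M_{lj}B_j-B_l|_2=O_K(h^*)$. Together with $|V_l|_2\le\Lambda$, this proves the claim about $R_{lj}$. ∎

### 3.3 Probes

Given a run and a vector $a\in\mathbb R^m$, put
$$G_l=\langle a,y_l\rangle,\qquad\Gamma_l=\langle a,Y_l\rangle,\qquad W_l=1+|G_l|+\sum_{j<l}h_j|G_j|.$$
The *probe* of $a$ is the scalar sequence with $\hat x_0=1$ and

$$\begin{gathered}(1+\rho_l\hat x_l^2)\,\hat s_l=F_l:=G_l-\rho_l+\sum_{j<l}h_jR_{lj}(\hat d_j+1),\\ \hat v_l=\hat x_l\hat s_l,\qquad\hat d_l=\hat x_l\hat v_l,\qquad\hat x_{l+1}=\hat x_l+h_l\hat d_l.\end{gathered}\tag6$$

It depends continuously on $a$, and it predicts the coordinate that an additional column $a$ would receive. We write $\hat S_l=\sum_{j<l}h_j\hat s_j$, and $\hat e_l$ for the error term in (5).

**Lemma 3.3.** *Assume the hypotheses of Lemma 3.2, with $K$ fixed and $h^*=o(1)$. The following hold for $l\le k$, uniformly in $a$.*

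*(a) $|\hat s_l|+|\hat v_l|+|\hat d_l|\le C_1W_l$, where $C_1\ge1$ depends only on $\Lambda$.*

*(b) Additive errors of size at most $\eta$ in the equations for $F_j$ and $\hat x_{j+1}$ change $\hat x_l,\hat s_l,\hat v_l,\hat d_l$ by at most $\eta\,(C\max_{j\le l}W_j)^{l+1}$.*

*(c) $F_l=G_l+O(1+|\hat x_l|)+o(W_l)$.*

*(d) If $\hat x_0,\dots,\hat x_l>0$, then $\rho_l\hat x_l-1/\hat x_l=\Gamma_l-\hat e_l+O(1)+o(W_l)$.*

*Proof.* For large $n$, Lemma 3.2 gives $|R_{lj}|\le7\Lambda^3$. For $p=0,1,2$, the functions $x^p/(1+\rho_lx^2)$ and their derivatives are bounded in terms of $\Lambda$. Thus $|F_l|\le|G_l|+C+C\sum_{j<l}h_j|F_j|$, and the discrete Gronwall inequality gives $|F_l|\le CW_l$. This proves (a). The same derivative bounds show that one step multiplies the accumulated error by at most $CW_l$, which proves (b).

Let $u_l=\sum_{j<l}h_j(\hat d_j+1)=\hat x_l-1+t_l$. By (a), $\sum_{j<l}h_j|\hat d_j+1|=O(W_l)$. Lemma 3.2 therefore gives $F_l=G_l-\rho_l+R_lu_l+o(W_l)$, which proves (c). Using also its estimate for $\rho_{j+1}-\rho_j$, we get
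$$h_j\hat s_j=h_jG_j-(\rho_{j+1}u_{j+1}-\rho_ju_j)+o(h_jW_j)\qquad(j<k).$$
Summation gives $\hat S_l=\Gamma_l-\rho_lu_l+o(W_l)$. Substituting this in (5) proves (d). ∎

## 4 Analysis

This section establishes the following theorem. Its proof is completed in Section 4.3.

**Theorem 4.1.** *Consider a Gaussian instance with $\varepsilon n\le m\le(\frac12-\varepsilon)n$. With high probability, Stabilize with the local norm mapping returns a point $x\ge\mathbf 0$ with $Ax=b$, and the number of minor cycles is between $c\sqrt{\log n}$ and $C\sqrt{\log n}$.*

We fix the parameters
$$\vartheta=8\Lambda C_1,\qquad C_2=3e^{\vartheta+2\vartheta^2\Lambda^2},\qquad T=2\lceil10C_1\Lambda L\rceil,\qquad\nu=n^{1/100}.$$
Note that $L^{O(T)}=n^{o(1)}$. We can therefore afford to lose a polylogarithmic factor in every step of a perturbation estimate.

Unprimed symbols now refer to the true run. Let $\zeta_l=|s_l|+|v_l|+|d_l|$, taken entrywise. We call $k$ *admissible* if $k<T$, $t_k<1$, and every $l<k$ satisfies

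- **(A1)** $h_l\le L^{-1/3}$;
- **(A2)** $\|\zeta_l\|_\infty\le L^2$ and $\frac1n\sum_ie^{8\Lambda\zeta_l(i)}\le C_2$.

We will show that an admissible $k$ itself satisfies (A1) and (A2).

### 4.1 Removing columns

Partition $N$ into *blocks* of sizes between $\nu/2$ and $\nu$. A set is *small* if it is a block or has between 1 and $T$ elements. A *cavity run* is a run $(I,h')$ in which $I$ is small and $h'_0,\dots,h'_{T-1}$ are multiples of $1/n$ in $[0,\bar h]$. There are $e^{O(L^3)}$ cavity runs.

Quantities of a cavity run carry primes. Probes, together with $G_l,\Gamma_l,W_l,F_l$, always refer to a cavity run. Since $x'_l$ vanishes on $I$, the objects $y'_l,H'_l,B'_l,M'_{lj},Q'_{lj}$ and the map from $a$ to its probe depend only on the columns outside $I$.

**Lemma 4.2.** *With high probability, the following hold for all cavity runs and all $k<T$.*

- **(P1)** *$|\langle a_i,y'_k\rangle|\le L^{7/4}$ for all $i\in I$.*
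- **(P2)** *Let $i,j\in I$. The second bound in (1) holds for $Q=H_k'^{-1}$ and for $Q=Q'_{kl}$, $l<k$. The first holds for $A_{N\setminus I}^\top$ times any of these matrices, and for $M'_{kl}B'_l$, $l<k$.*
- **(P3)** *If $I$ is a block, then $\big|\frac1{|I|}\sum_{i\in I}\varphi(a_i)-\mathbb E_a\varphi(a)\big|\le\nu^{-1/4}$, where $a\sim\mathcal N(0,\mathrm{Id}/n)$. Here $\varphi$ is $\exp(\vartheta\min\{W_k,3L^{7/4}\})$, or the indicator of $\{\hat v_k\le-j\}$ or of $\{\hat S_k\ge\frac12,\ |\hat s_k|\le1/j\}$ for some $j\in N$.*
- **(P4)** *If $|I|=T/2$, then some $i\in I$ has $\max_{l<T}|\langle a_i,y'_l\rangle|\le4\Lambda L$.*

*Proof.* Fix a cavity run and condition on the columns outside $I$. We may discard the run if some $\|y'_k\|$ exceeds $\Lambda\sqrt n$. This event is determined by those columns, and it does not occur under (G1) and (G2). Each $\langle a_i,y'_k\rangle$ with $i\in I$ is now a centred Gaussian of variance at most $\Lambda^2$.

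Each inequality in (P1) or (P2) fails with probability at most $e^{-cL^{7/2}}$. The functions in (P3) take values in $[0,\nu^{1/10}]$, so Hoeffding's inequality gives failure probability at most $2e^{-\nu^{0.3}}$. These bounds survive a union bound over $e^{O(L^3)}$ cases.

In (P4), the columns violate the inequality independently, each with probability at most $n^{-7}$. The total failure probability is at most $(n+1)^Tn^{T/2}n^{-7T/2}=o(1)$. ∎

We assume (P1)–(P4) from now on. For admissible $k$, a cavity run is *attached to $k$* if $h'_l=\lfloor nh_l\rfloor/n$ for $l<k$ and $h'_l=0$ otherwise. Since Lemma 4.2 covers all step sequences on the grid, it does not matter that $h'$ depends on $A$. Let $f_l=d_l+\mathbf 1$.

**Lemma 4.3.** *Let $k$ be admissible. For every attached cavity run and every $l\le k$,*
$$\|y_l-y'_l\|\le n^{1/10},\qquad\max_{j\notin I}|v_l(j)-v'_l(j)|\le n^{-1/10}.$$
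*Moreover, for $i\in I$,*

$$s_l(i)=\langle a_i,y'_l\rangle-\rho'_lf_l(i)+\sum_{j<l}h'_jR'_{lj}f_j(i)+O(n^{-1/4}).\tag7$$

*Proof.* Lemma 3.1 applies to both runs. Let $\delta_l$, $\sigma_l$, and $\bar d_l$ be the vectors $x_l-x'_l$, $s_l-s'_l$, and $d_l$ with their entries in $I$ set to zero. Then
$$\bar d_l-d'_l=2v'_l\delta_l+x_l'^2\sigma_l+\xi_l,\qquad\xi_l:=\delta_l^2s'_l+\delta_l(x_l+x'_l)\sigma_l.$$
Since $A(\bar d_l-d'_l)=-A_If_l$, we obtain

$$y_l-y'_l=-H_l'^{-1}(A_If_l+2AV'_l\delta_l+A\xi_l).\tag8$$

Hence $\bar d_l-d'_l=2\Pi'_lV'_l\delta_l-B'_lA_If_l+\Pi'_l\xi_l$. Solving the resulting recursion gives $\delta_l=\lambda_l+w_l$, where
$$\lambda_l=-\sum_{j<l}h'_jM'_{lj}B'_jA_If_j,\qquad w_l=\sum_{j<l}M'_{lj}\big(h'_j\Pi'_j\xi_j+(h_j-h'_j)\bar d_j\big).$$

We prove the lemma together with the bound $\|\xi_l\|\le n^{-2/5}$. The proof is by induction on $l$, for all small sets at once. By (A2) and induction, $\|v'_j\|_\infty\le L^2+1$ for $j<l$, so $\|M'_{lj}\|\le(CL^2)^T\le\nu$. Using (P2) for $\lambda_l$, we get
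$$\|\lambda_l\|_\infty=\tilde O(\nu^2n^{-1/2}),\qquad\|w_l\|\le n^{-1/3},\qquad\|\delta_l\|_4=\tilde O(\nu^2n^{-1/4}).$$
Also $\|x_l\|_\infty,\|x'_l\|_\infty=O(L^2)$.

We next need a rough bound on $\|s_l\|_\infty$. Subtracting the equations that define $y_l$ and $y'_l$ gives
$$\Big(H'_l+\sum_{i\in I}x_l(i)^2a_ia_i^\top\Big)(y_l-y'_l)=-\sum_{i\in I}\big(1+x_l(i)^2\langle a_i,y'_l\rangle\big)a_i-A\big(\delta_l(x_l+x'_l)s_l\big).$$
We have $\|\delta_ls_l\|\le\|\lambda_l\|_\infty\|s_l\|+\|w_l\|\|s_l\|_\infty$. With (P1), this yields
$$\|y_l-y'_l\|=\tilde O\big(\nu^2+n^{-1/3}\|s_l\|_\infty\big).$$
Take $I=\{i\}$, where $i$ maximizes $|s_l(i)|$. Then $\|s_l\|_\infty\le L^{7/4}+3\|y_l-y'_l\|$, and so $\|s_l\|_\infty=\tilde O(\nu^2)$. For every small $I$, it follows that $\|y_l-y'_l\|$, $\|s'_l\|_\infty$, $\|v'_l\|_\infty$, and $\|f_l\|_\infty$ are $\tilde O(\nu^2)$. Also $\|Q'_{lj}\|=\tilde O(\nu^3)$.

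Substituting $\delta_l=\lambda_l+w_l$ in (8) gives

$$y_l-y'_l=-H_l'^{-1}A_If_l+\sum_{j<l}h'_jQ'_{lj}A_If_j+z,\qquad\|z\|\le\tilde O(\nu^2n^{-1/3})+C\|\xi_l\|.\tag9$$

By (P2), the terms other than $z$ contribute $\tilde O(\nu^4n^{-1/2})$ to each entry of $\sigma_l$. Thus $\|\sigma_l\|_4\le\tilde O(\nu^4n^{-1/4})+C\|\xi_l\|$, and
$$\|\xi_l\|\le\|\delta_l\|_4^2\|s'_l\|_\infty+O(L^2)\|\delta_l\|_4\|\sigma_l\|_4\le\tilde O(\nu^6n^{-1/2})+o(1)\|\xi_l\|.$$
This proves $\|\xi_l\|\le n^{-2/5}$. Outside $I$ we have $v_l-v'_l=\delta_ls_l+x'_l\sigma_l$, whose entries are $\tilde O(\nu^4n^{-1/4})$. Finally, take the inner product of (9) with $a_i$ and apply (P2). This gives (7), with error $\tilde O(\nu^4n^{-1/2}+\nu^2n^{-1/3})$. ∎

Consequently, Lemmas 3.2 and 3.3 apply to every attached cavity run, with $K=2C_2$ and $h^*=L^{-1/3}$.

**Lemma 4.4.** *Let $k$ be admissible. For every attached cavity run, $i\in I$, and $l\le k$, the values $x_l(i),s_l(i),v_l(i),d_l(i)$ are within $n^{-1/5}$ of the probe of $a_i$. Moreover, (A2) holds for $l=k$.*

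*Proof.* By (7), these values satisfy (6) up to errors $O(n^{-1/4})$. By (P1), $W_l\le3L^{7/4}$ for $a=a_i$. Lemma 3.3(b) gives the first claim.

Lemma 3.3(a) then gives $\zeta_k(i)\le C_1W_k+o(1)\le L^2$. By convexity, $\mathbb E_ae^{\vartheta W_k}\le2e^{\vartheta+2\vartheta^2\Lambda^2}=\frac23C_2$. Applying (P3) to every block proves the remaining part of (A2). ∎

In particular, $|s_l|_p,|v_l|_p,|d_l|_p=O(1)$ and $|x_l-\mathbf 1|_p=O(t_l)$ for $l\le k$ and each fixed $p$.

### 4.2 Every step is short

Throughout this subsection, $k$ is admissible. Fix a block and its attached cavity run, and let
$$\mathcal Z=\{z\in\mathbb R^m:\ |\langle z,y'_l\rangle|\le\log L\text{ for all }l\le k\}.$$
This set has probability at least $\frac12$ under $\mathcal N(0,\mathrm{Id}/n)$, because $k=O(L)$.

**Lemma 4.5.** *Let $K\ge L^{1/4}$ and $\|p\|,\|q\|\le L/(40\sqrt n)$. Suppose that for every $z\in\mathcal Z$, some point of the segment $z+[p,q]$ has a probe with $\frac12\le\hat x_k\le2$ and $F_k\le-K$. Then $h_k\le C/K$.*

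*Proof.* At such a point, $\hat v_k\le-K/(10\Lambda)$. Put $j=\lfloor K/(10\Lambda)\rfloor-1$ and $\mathcal A=\{a:\hat v_k\le-j\}$. On the segment, $W_l=O(L)$. By Lemma 3.3(b), a fraction $n^{-o(1)}$ of the segment therefore lies in $\mathcal A$.

Let $z\sim\mathcal N(0,\mathrm{Id}/n)$. By Fubini's theorem, some $p^*\in[p,q]$ has $\Pr(z+p^*\in\mathcal A)\ge n^{-o(1)}$. The density of $z+p^*$ relative to $z$ has second moment $e^{n\|p^*\|^2}\le n^{1/1600}$. The Cauchy–Schwarz inequality gives
$$\Pr(z\in\mathcal A)\ge n^{-1/1600-o(1)}>\nu^{-1/4}.$$
By (P3), some column $a_i$ of the block lies in $\mathcal A$. Lemma 4.4 gives $v_k(i)\le-j+1$, and (4) completes the proof. ∎

The shifts used below have norm $O(L/\sqrt n)$. By Lemma 4.3, their inner products with $y'_l$ and $Y'_l$ differ by $o(1)$ from those with $y_l$ and $Y_l$. Also $|t_l-t'_l|\le T/n$.

**Lemma 4.6.** *There is a constant $\tau\in(0,1)$ with the following property. If $t_k\le L^{-1/2}$, then $h_k\le CL^{-1/2}$. If $L^{-1/2}\le t_k\le\tau$, then $h_k\le C/(Lt_k)$.*

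*Proof.* For $l\le k$, we have $y_l-y_0=-H_0^{-1}A((x_l^2-\mathbf 1)s_l)$. The moment bounds give $|s_l-s_0|_2=O(t_l)$. Interpolating with the bound on $|s_l-s_0|_8$ gives $|s_l-s_0|_4=O(t_l^{1/3})$. Now write
$$(x_l^2-\mathbf 1)s_l=\sum_{j<l}h_j\,s_js_lx_j^2(x_j+x_{j+1}).$$
By Hölder's inequality, this is within $O(t_l^{4/3})$ of $2t_ls_0^2$ in $|\cdot|_2$. Hence
$$\|y_l-y_0-t_l\dot y\|=O(t_l^{4/3}\sqrt n),\qquad\dot y:=-2H_0^{-1}As_0^2.$$
By Lemma 2.2, the Gram matrix of $y_0/\sqrt n$ and $\dot y/\sqrt n$ has eigenvalues in $[c,C]$. Let $(p_0,p_1)$ be the dual basis to $(y_0,\dot y)$ in their span. Both vectors have norm $O(1/\sqrt n)$. Let $z\in\mathcal Z$ and $t=t_k$.

Suppose first that $t\le L^{-1/2}$. Take $a=z-\mu p_0$, where $\mu=c\sqrt L$ and $c$ is small. Then $G_l=-(1+o(1))\mu$ for $l\le k$, and $|\hat x_k-1|\le C\mu t\le\frac12$. Lemma 3.3(c) gives $F_k\le-\mu/2$, so Lemma 4.5 applies with $p=q$.

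Now suppose that $L^{-1/2}\le t\le\tau$. Let $\eta\le\frac14$ be a small constant. Take
$$a=z+\mu(\theta p_0-p_1),\qquad-t\le\theta\le(1-\eta)t,$$
where $\mu=cL$ and $c$ is small enough for the norm condition in Lemma 4.5. Then $G_l=\mu(\theta-t_l+O(t^{4/3}))+O(\log L)$ and $W_l=O(\mu t)$. By (6), $F_l-G_l=O(1+\mu t^2)$. If $\tau$ is small in terms of $\eta$, it follows that
$$|F_l-\mu(\theta-t_l)|\le\eta\mu t/2\qquad(l\le k).$$
Thus $F_k\le-\eta\mu t/2$ on the whole segment. It remains to find $\theta$ with $\hat x_k=1$.

At $\theta=-t$, all $F_l$ are negative, so $\hat x_k\le1$. Consider $\theta=(1-\eta)t$. While $t_l\le(1-2\eta)t$, we have $F_l>0$ and $\hat x_l\ge1$. The steps with $t_l\le t/2$ have total length at least $t/3$, and satisfy $\hat d_l\ge\mu t/(16\Lambda)$. The steps $l<k$ with $t_l>(1-2\eta)t$ have total length at most $2\eta t$, and satisfy $\hat d_l\ge-2\Lambda\eta\mu t$. Therefore
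$$\hat x_k-1\ge\Big(\frac1{48\Lambda}-4\Lambda\eta^2\Big)\mu t^2>0$$
for small $\eta$. Continuity and Lemma 4.5 finish the proof. ∎

At later times, the pair $(Y_k,y_k)$ replaces $(y_0,\dot y)$.

**Lemma 4.7.** *If $t_k\ge\tau$, then the Gram matrix of $Y_k/\sqrt n$ and $y_k/\sqrt n$ has eigenvalues in $[c,C]$.*

*Proof.* For $l\le k$,
$$\beta^2n\le\|Ad_l\|^2\le9\|d_l\|^2\le9\|v_l\|\|x_ld_l\|\le C\sqrt n\,\|v_l\|.$$
Hence $\langle r,y_l\rangle=\|v_l\|^2\ge cn$, so both $y_k$ and $Y_k$ have norm $\Theta(\sqrt n)$. It suffices to show $\|y_k-\lambda Y_k\|\ge c\sqrt n$ for every $\lambda\in\mathbb R$. This is clear for $|\lambda|\le\lambda_0$, where $\lambda_0$ is a small constant. Fix an integer $j\ge8/\lambda_0$.

Consider any block, its attached run, and $a\sim\mathcal N(0,\mathrm{Id}/n)$. The variance of $\Gamma_k$ lies in $[c,C]$. For a large constant $\gamma$, condition on $\Gamma_k\in[\gamma,2\gamma]$. Each $G_l$ has conditional second moment $O(\gamma^2)$. So, with conditional probability at least $\frac12$,
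$$W_k\le C\gamma\quad\text{and}\quad\sum_{l<k}h'_lW_l^2\le C\gamma^2.$$
On this event, $\max_{l<k}|h'_l\hat v_l|=o(1)$. The probe therefore stays positive, and $\hat e_k=o(1)$. Lemma 3.3(d) gives $\hat x_k\ge c\gamma$. For large $\gamma$, we conclude that
$$\hat S_k\ge1-1/\hat x_k\ge\tfrac12,\qquad|\hat s_k|=|\hat d_k|/\hat x_k^2\le C/\gamma\le1/j.$$

These inequalities thus hold with probability bounded below by a constant. By (P3) and Lemma 4.4, at least $cn$ indices satisfy $\langle a_i,Y_k\rangle\ge\frac12-o(1)$ and $|\langle a_i,y_k\rangle|\le\lambda_0/8+o(1)$. If $|\lambda|\ge\lambda_0$, each of them has $|\langle a_i,y_k-\lambda Y_k\rangle|\ge\lambda_0/4$. The claim follows from $\|A\|\le3$. ∎

**Lemma 4.8.** *There is a constant $\omega\in(0,\tau)$ such that $t_k\ge\tau$ implies $h_k\le Ch^\circ$, where*
$$h^\circ=\max\big(\{L^{-1/2}\}\cup\{h_l:t_l\le t_k-\omega\}\big).$$

*Proof.* Let $(p_0,p_1)$ be the dual basis to $(Y_k,y_k)$ in their span. By Lemma 4.7, both vectors have norm $O(1/\sqrt n)$. For a small constant $\eta$, put $\mu=\eta/h^\circ$, so that $\eta L^{1/3}\le\mu\le\eta L^{1/2}$. Take
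$$a=z+\mu(\theta p_0-p_1),\qquad z\in\mathcal Z,\quad-1\le\theta\le1.$$
Then $G_k=-\mu+o(\mu)$ and $\Gamma_k=\theta\mu+o(\mu)$. For $l\le k$, the quantities $W_l,|\hat s_l|,|\hat v_l|,|\hat d_l|$ are at most $C_3\mu$, where $C_3\ge1$ does not depend on $\eta$. Choose $\omega\le1/(4C_3)$ and $\eta\le1/(8C_3^2)$. By Lemma 3.3(c), $\hat x_k=1$ implies $F_k\le-\mu/2$. By Lemma 4.5, it suffices to find $\theta$ with $\hat x_k=1$.

Let $\theta=1$. Then $\Gamma_l\ge\mu/2$ whenever $t_k-\omega<t_l\le t_k$. We show $|h'_l\hat v_l|\le C_3\eta$ by induction on $l$. If this holds before step $l$, then $\hat x_0,\dots,\hat x_l>0$ and $\hat e_l\le2C_3^2\eta\mu\le\mu/4$. There are two cases.

- If $t_l\le t_k-\omega$, then $|h'_l\hat v_l|\le h^\circ C_3\mu=C_3\eta$.
- Otherwise, Lemma 3.3(d) gives $\hat x_l\ge c\mu$. Then $|\hat v_l|=|\hat d_l|/\hat x_l\le C$, and $|h'_l\hat v_l|=o(1)$.

The second case with $l=k$ shows that $\hat x_k>1$.

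If some $\hat x_l$ with $l\le k$ vanishes for some $\theta$, then $\hat x_k=0$ for that $\theta$. Otherwise, by continuity, all these values are positive on the whole segment. At $\theta=-1$, Lemma 3.3(d) then gives $\rho'_k\hat x_k-1/\hat x_k\le-\mu/2$, so $\hat x_k<1$. In both cases, $\hat x_k$ takes the value 1 on the segment. ∎

### 4.3 Counting the minor cycles

*Proof of Theorem 4.1.* Let $C_0\ge1$ exceed the constants $C$ in Lemmas 4.6 and 4.8. By induction, these lemmas show that every admissible $k$ satisfies
$$h_k\le C_0^{1+t_k/\omega}L^{-1/2}\le L^{-1/3}.$$
This is (A1), and Lemma 4.4 gives (A2). Since 0 is admissible, so is every $k<T$ with $t_k<1$.

Suppose that the true run has not reached $t=1$ after $T$ steps. By (4), each step $k<T$ sets a coordinate $i_k$ to zero, where $|v_k(i_k)|=1/h_k$. These coordinates are distinct. The step lengths sum to less than 1, so at least $T/2$ steps have
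$$|v_k(i_k)|>10C_1\Lambda L.$$
Let $I$ consist of $T/2$ of the corresponding coordinates, and take its cavity run attached to $T-1$. By (P4), some $i\in I$ has $W_k\le9\Lambda L$ for $a=a_i$ and all $k<T$. Lemmas 3.3(a) and 4.4 then give $|v_k(i)|\le9C_1\Lambda L+1$ for all $k<T$, a contradiction. Stabilize therefore reaches $Ax=b$ within $T=O(L)$ cycles.

For the lower bound, recall that all steps have length $o(1)$. The steps with $t_k\in[\tau/2,\tau]$ thus have total length at least $\tau/2-o(1)$. By Lemma 4.6, each of them has length $O(1/L)$. There are therefore $\Omega(L)$ of them. ∎

## 5 Linear Lower Bounds

**Theorem 5.1.** *On a Gaussian instance, Stabilize takes $\Theta(n)$ minor cycles with high probability in each of the following cases.*

*(a) $\varepsilon n\le m\le(\frac12-\varepsilon)n$, and the mapping is oblivious or Euclidean.*

*(b) $(\frac12+\varepsilon)n\le m\le(1-\varepsilon)n$, and the mapping is any of the three.*

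We first rule out ties in the ratio test.

**Lemma 5.2.** *For each of the three mappings and almost every $A$, a minor cycle starting with $|J(x)|>m$ removes at most one index from $J(x)$.*

*Proof.* Fix distinct indices $i_1,\dots,i_k$, where $n\ge m+k$, and let $J_l=N\setminus\{i_1,\dots,i_l\}$. We define iterates formally, without regard to signs. Start with $x_0=\mathbf 1$. Let $w_l$ be the solution of $Aw=b$ supported on $J_l$ that the mapping selects. Let $x_{l+1}$ be the point on the line through $x_l$ and $w_l$ whose coordinate $i_{l+1}$ is zero. The ratios $q_l(i)=w_l(i)/x_l(i)$, $i\in J_l$, are rational functions of $A$. Recall that a rational function is either identically zero or nonzero almost everywhere.

We prove the following by induction on $k$, for all $n\ge m+k$ and almost every $A$:

1. The construction is defined through step $k$, and $q_k(i)\notin\{0,1\}$ for $i\in J_k$.
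2. If $n>m+k$, these ratios are distinct.

By induction, each earlier step length $1/(1-q_l(i_{l+1}))$ is finite and different from 1, and $x_k$ has no zero entry on $J_k$. Hence, almost everywhere, $w_k$ is defined and $Ax_k\ne b$. Since $Aw_k=b\ne0$, we have $w_k\notin\{\mathbf 0,x_k\}$. If one ratio were identically 0 or identically 1, then by symmetry all would be. This proves the first statement.

For the second, take distinct $i,j\in J_k$ and set $a_j=0$. The other coordinates then evolve as in an instance with $n-1$ columns, so $q_k(i)\notin\{0,1\}$ for generic values of those columns. The coordinate $x_l(j)$ stays nonzero, and $q_k(j)$ equals 0 for the oblivious mapping and 1 for the other two. Thus $q_k(i)-q_k(j)$ is not identically zero.

Two indices can leave in the same minor cycle only if their ratios agree. There are finitely many index sequences, so the lemma follows. ∎

*Proof of Theorem 5.1.* The upper bound was noted in Section 2.1. Let $x$ be the final point, $J=J(x)$, and $I=N\setminus J$. By Lemma 5.2, the number of cycles is at least $\min\{|I|,n-m\}$. It suffices to show $|I|\ge cn$.

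(a) For the oblivious mapping, $x$ is the minimum-norm point of its centroid set, so $x_J=A_J^\top y$ for some $y$. If $J\ne\emptyset$, then $y\ne0$. By (G2), at least $\beta n$ indices have $\langle a_i,y\rangle<0$, and all of them lie in $I$.

For the Euclidean mapping, suppose $|I|\le\eta n$ with $\eta\le\beta/2$. By (2), $A_J$ has rank $m$, so $Ax=b$. Let $p=\mathbf 1+s_0$, which also satisfies $Ap=b$. Every step, restricted to $J$, lies in the row space of $A_J$. So does $(x-p)_J$. Using (2) again,
$$c\|(x-p)_J\|\le\|A_J(x-p)\|=\|A_Ip\|\le3\|p_I\|.$$
Since $x\ge\mathbf 0$, Lemma 2.2 now gives
$$c\sqrt n\le\|p^-\|\le\|x-p\|\le C\|p_I\|\le C\eta^{1/4}\sqrt n.$$
This is impossible for a small constant $\eta$.

(b) Wendel's theorem [20] states that the convex hull of $n+1$ independent standard Gaussian points in $\mathbb R^m$ contains the origin with probability $2^{-n}\sum_{j\ge m}\binom nj$. By rotational invariance, this bounds the probability that $Ax=b$, $x\ge\mathbf 0$ is feasible. In the present range it is $o(1)$. Almost surely, any $m$ columns are independent, so $|J|\ge m$ would force $Ax=b$. Hence $|I|>n-m$ with high probability. ∎

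## 6 Concluding Remarks

All centroids of a given point have the same objective value, yet the choice among them changes the cost of stabilization from $\Theta(n)$ to $\Theta(\sqrt{\log n})$ linear systems. The advantage of the local norm holds throughout the feasible range of proportional dimensions and ends at its boundary. This agrees qualitatively with the experiments in [10]. Our estimates are asymptotic, and give no useful constants at the sizes tested there.

Several questions remain. We use Gaussian entries in Lemmas 2.1, 2.2, 4.5, and 4.7, and have not treated uniform entries. We have also not treated finite upper bounds, the critical window around $n=2m$, or a start obtained by a projected gradient update, which is correlated with $A$. Finally, the probe equations suggest that the number of minor cycles divided by $\sqrt{\log n}$ converges when $m/n$ and $\|b\|/\sqrt n$ do. We have proved only matching orders.
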